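\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathptmx,url}
\usepackage[shortlabels]{enumitem}
\usepackage[text={16cm,24cm}]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\Exp}{\mathbf{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\wt}{\widetilde}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Majority learning and amenability]{Learning models on networks with majority update policy: amenability and the survival of the inferior technology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Agents at the vertices of an infinite, connected, undirected graph with degrees at most $\Delta$ choose between two technologies, $B$ and $R$, which fail with probabilities $q_B$ and $q_R>0$. In every epoch, each agent watches a separate, independent experiment by each of its neighbours and adopts the technology with more successes, tossing a fair coin at a tie. Podder and Sarkar found that on the rooted ternary tree $R$ can survive even if $B$ never fails. We show that on undirected graphs the survival of a much worse technology is a matter of isoperimetry.

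If the graph is amenable and quasi-transitive, or has subexponential growth, then from every initial state the long-run probability that an agent uses $R$ is at most $21\min\{\Delta,2/q_R\}\,q_B/q_R$. On every nonamenable graph, in contrast, there is a $\gamma>1$ such that $R$ is locked in whenever $q_R$ is small and $q_B\ge q_R^{\gamma}$. When all degrees are odd, we characterize the agents that adopt $B$ as $q_R\to0$ with $q_B=q_R^{\gamma}$, for every $\gamma>1$. A quasi-transitive graph with odd degrees is amenable if and only if the model is ergodic for small $q_R$ along each of these curves. Finally, a finitely generated infinite group is amenable if and only if an infallible technology drives out every fallible one on each of its Cayley graphs. This last result also holds when all observers of an agent see the same experiment.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{An overview of the problem}
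A population has two technologies, $B$ and $R$, of which $B$ works more often. Each agent watches the experiments of its neighbours and takes up the technology that it has just seen succeed more times. Does the population end up using $B$?

Podder and Sarkar \cite{PS} studied this rule, the \emph{absolute majority policy}, on the rooted tree $\mathbb{T}_m$, where each agent watches its $m$ children. They found that the answer can be negative even if $B$ never fails. For $m=3$, the technology $R$ survives from suitable initial laws as soon as its success probability is at least $\sqrt3-1$. They single this out as contrary to intuition and in need of further study.

Their analysis uses the fact that independent states on $\mathbb{T}_m$ remain independent, so that the model reduces to the iteration of one polynomial. This is lost once agents watch one another. We study the policy on arbitrary undirected networks of bounded degree and ask which of them can sustain a much worse technology. Among quasi-transitive networks, with the observations described next, they turn out to be exactly the nonamenable ones.

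\subsection{The absolute majority policy on a network}
A \emph{network} is a connected undirected graph $G=(V,E)$ without multiple edges, infinite unless we say otherwise. Loops are allowed, and a loop means that an agent also watches itself. We write $N(v)$ for the set of neighbours of $v$, and assume that the \emph{degree} $|N(v)|$ is at most $\Delta$. The ball $N_r(v)$ of radius $r$ around $v$ then has at most $(\Delta+1)^r$ vertices.

Let $\partial K$ be the set of edges joining $K\subset V$ to its complement, and put
\[
\iota(G)=\inf\{|\partial K|/|K| : K\subset V \text{ finite and non-empty}\}.
\]
The network is \emph{amenable} if $\iota(G)=0$. It is \emph{quasi-transitive} if its automorphism group has finitely many orbits on $V$. It has \emph{subexponential growth} if $\liminf_r|N_r(v)|^{1/r}=1$ for one, and hence every, $v$.

Let $C_t(v)\in\{B,R\}$ be the technology of $v$ at time $t\in\mathbb{N}_0$, and let $\nu_t$ be the law of $C_t$. During epoch $t$, each $u$ performs an experiment in front of each $v\in N(u)$. Given $C_t$ and the past, these experiments are independent, and those of $u$ fail with probability $q_B$ or $q_R$ according as $C_t(u)$ is $B$ or $R$. In the notation of \cite{PS}, $q_B=1-p_B$ and $q_R=1-p_R$. We always assume $q_R>0$.

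Let $Z_t(u,v)$ be $1$ for a success with $B$, $-1$ for a success with $R$, and $0$ for a failure. The update is
\begin{equation}\label{eq:rule}
C_{t+1}(v)=
\begin{cases}
B&\text{if }\sum_{u\in N(v)}Z_t(u,v)>0,\\
R&\text{if }\sum_{u\in N(v)}Z_t(u,v)<0,
\end{cases}
\end{equation}
and an independent fair coin decides when the sum is $0$.

We call these experiments \emph{private}. With \emph{public} experiments, each agent instead performs one experiment per epoch, which all its neighbours see. Nobody on $\mathbb{T}_m$ has more than one observer, so both versions extend the model of \cite{PS}. Experiments are private everywhere except in Theorem~\ref{thm:public} and its proof.

Order the colours by $R<B$. Both versions are monotone, since changing the colour of $u$ from $R$ to $B$ can only increase $Z_t(u,v)$. Hence $\nu_t$ converges monotonically to a stationary law from the all-$R$ state, and likewise from the all-$B$ state. Put
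\[
\rho(v)=\lim_{t\to\infty}\Prob[C_t(v)=R\mid C_0\equiv R].
\]
From every initial state, $\limsup_t\Prob[C_t(v)=R]\le\rho(v)$. From the all-$R$ state, $\Prob[C_t(v)=R]\ge\rho(v)$ at all times. So $v$ learns when $\rho(v)$ is near $0$, and $R$ is \emph{locked in} at $v$ when $\rho(v)$ is near $1$. The model is \emph{ergodic} if $\nu_t$ has the same limit from every initial state.

\subsection{Main results}
Our first theorem summarizes what happens on networks with many symmetries.

\begin{theorem}\label{thm:main}
For a quasi-transitive network $G$, the following are equivalent.
\begin{enumerate}
\item\label{m1} $G$ is amenable.
\item\label{m2} There is a constant $c$ such that $\rho(v)\le c\,q_B/q_R$ for all $v$, $q_B$ and $q_R$.
\item\label{m3} For every $\gamma>1$ and every $v$, we have $\rho(v)\to0$ as $q_R\to0$ with $q_B=q_R^\gamma$.
\end{enumerate}
If all degrees are odd, these are also equivalent to the following.
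\begin{enumerate}[resume]
\item\label{m4} For every $\gamma>1$, the model with $q_B=q_R^\gamma$ is ergodic for all sufficiently small $q_R$.
\end{enumerate}
\end{theorem}

Any network without loops acquires odd degrees if the agents of even degree also watch themselves, a device used in \cite{TT}. Theorem~\ref{thm:main} follows from three more precise results. The first is not restricted to small failure probabilities.

\begin{theorem}\label{thm:learn}
Let $M=\min\{\Delta,2/q_R\}$.
\begin{enumerate}
\item\label{l1} If $G$ is amenable and quasi-transitive, or has subexponential growth, then
\[
\rho(v)\le 21M\,\frac{q_B}{q_R}\qquad\text{for all } v\in V,\ q_B\in[0,1],\ q_R\in(0,1].
\]
\item\label{l2} Let $G$ be any network, possibly finite. Let $\Lambda\subsetneq V$ be finite and non-empty, and let $\lambda>0$ satisfy $3Mq_B\le\lambda\le q_R/7$. For every initial state and every $t$,
\[
\frac1{|\Lambda|}\sum_{v\in\Lambda}\Prob[C_t(v)=R]\le\frac3{q_R}\Big(\lambda+2\frac{|\partial\Lambda|}{|\Lambda|}\log\frac1\lambda\Big)+\Big(1-(\lambda^\Delta/2)^{|\Lambda|}\Big)^t.
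\]
\end{enumerate}
\end{theorem}

Taking $q_B=0$ in \eqref{l1}, we see that on these networks an infallible technology drives out every fallible one. The phase transition found on $\mathbb{T}_3$ therefore disappears. The bound is also at most $42q_B/q_R^2$, whatever the degree. Part \eqref{l2} applies to a finite population that splits into groups of bounded size with small boundaries. Its time bound does not depend on the size of the population.

For the converse we use a local form of $\iota(G)$. Given $\varepsilon>0$, write
\[
\En(K)=|\partial K|-\varepsilon|K|.
\]
Call a finite set $K$ \emph{$\varepsilon$-close-knit} if $\En(K)\le\En(K')$ for all $K'\subset K$, and let
\[
\iota(v)=\inf\{\varepsilon>0: v\text{ belongs to an $\varepsilon$-close-knit set}\}.
\]
Comparison with $K'=\emptyset$ gives $\iota(v)\ge\iota(G)$. Equality holds if $G$ is vertex-transitive. Indeed, for $\varepsilon>\iota(G)$ some finite set has $\En<0$, and a minimizer of $\En$ among its subsets is non-empty and $\varepsilon$-close-knit.

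\begin{theorem}\label{thm:lock}
Let $G$ be any network, let $v\in V$ and $\gamma\ge1$, and put $\eta=(\gamma-1)/(\gamma+1)$.
\begin{enumerate}
\item\label{k1} If $\eta<\iota(v)/\Delta$, then $\rho(v)\to1$ as $q_R\to0$, uniformly over $q_B\ge q_R^\gamma$. Moreover, there are at least two stationary laws when $q_R$ is small and $q_R^\gamma\le q_B\le q_R$. If $\eta<\iota(G)/\Delta$, the convergence is uniform in $v$.
\item\label{k2} If all degrees are odd and $\eta>\iota(v)$, then $\rho(v)\to0$ as $q_R\to0$, uniformly over $q_B\le q_R^\gamma$.
\end{enumerate}
In particular, if all degrees are odd, then $\rho(v)\to0$ along every curve $q_B=q_R^\gamma$ with $\gamma>1$ if and only if $\iota(v)=0$.
\end{theorem}

Thus any positive amount of expansion allows $R$ to be locked in, at small failure probabilities, with the ratio $q_R/q_B$ as large as we please. The case $\gamma=1$ shows that the symmetric model has two phases on every nonamenable network when failures are rare. Our next result concerns the convergence of $\nu_t$ itself.

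\begin{theorem}\label{thm:ergodic}
Suppose that all degrees are odd. Let $\gamma>1$, $0<\varepsilon<(\gamma-1)/(\gamma+1)$ and $L\in\mathbb{N}$. Suppose that each $v$ belongs to an $\varepsilon$-close-knit set $K_v\subset N_L(v)$. There are $q_0,a>0$, depending only on $\Delta,L,\varepsilon,\gamma$, such that the model is ergodic whenever $q_R\le q_0$ and $q_B\le q_R^\gamma$. Moreover, from every initial state, the marginals of $\nu_t$ and of the stationary law on a finite set $\Lambda$ are at total variation distance at most $2|\Lambda|\,2^{-tq_R^a}$.
\end{theorem}

\begin{remark}
Both behaviours can occur on one network. Replace every vertex of the $3$-regular tree by a triangle. In the resulting vertex-transitive cubic graph, a finite connected set $K$ spans at most $|K|-1+|K|/3$ edges, with equality for unions of triangles. Hence $\iota(G)=1/3$. For $q_B=q_R^\gamma$ and small $q_R$, the technology $R$ is locked in if $1\le\gamma<5/4$, and the model is ergodic if $\gamma>2$.
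\end{remark}

Finally, we return to the infallible technology of \cite{PS}.

\begin{theorem}\label{thm:public}
\leavevmode
\begin{enumerate}
\item\label{p1} If $G$ is amenable and quasi-transitive, or has subexponential growth, then with public experiments $\rho(v)\le21\Delta^2q_B^{1/\Delta}/q_R$ for all $v$.
\item\label{p2} Let $\Gamma$ be a finitely generated infinite group, let $q_B=0$, and fix either kind of experiment. Then $\Gamma$ is amenable if and only if $\rho\equiv0$ for every $q_R>0$, on the Cayley graph of every finite symmetric generating set of $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{remark}
Observation must be mutual for Theorem~\ref{thm:learn} to hold. If $v\in\mathbb{Z}^2$ watches only $v$, $v+e_1$ and $v+e_2$, then Toom's stability theorem \cite{Toom} shows that $R$ survives for small $q_R$, even if $q_B=0$.
\end{remark}

We leave three questions open. The first is what happens on amenable networks when $q_R/q_B$ is close to $1$. The second is whether odd degrees are needed in Theorem~\ref{thm:main}\eqref{m4}. The third is whether Theorem~\ref{thm:lock}\eqref{k1} holds with public experiments.

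\subsection{Motivation and related literature}
Whether simple rules of imitation select the better technology is a basic question of social learning \cite{EF,BG98}. For rules based on the successes of neighbours, it was studied on $\mathbb{Z}$ in \cite{CX,BRS} and on rooted trees in \cite{PS}. For logit dynamics, which are reversible with an explicit Gibbs law, Young \cite{Young} and Montanari and Saberi \cite{MS} related the speed of adoption to the geometry of the network. Our close-knit sets are a variant of Young's, and of the isolated cores of Vir\'ag \cite{Virag}. The idea of running the dynamics inside such a set against a hostile exterior is also Young's. Amenability has recently appeared in a different model, of coordination after local communication \cite{HRT}.

The closest precedent for Theorem~\ref{thm:main} is an equilibrium theorem of Jonasson and Steif \cite{JS}. They showed that the Ising model can have several Gibbs states in a non-zero field on every nonamenable graph of bounded degree, and on no amenable quasi-transitive graph. The Peierls argument in \S\ref{sec:lock} is a localized version of the one used for that model.

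Outside equilibrium, the natural comparison is the noisy majority vote process, in which every deviation from the majority has the same probability. It has several stationary laws at small noise on regular trees \cite{BG21,DH} and on graphs satisfying suitable expansion conditions \cite{DG}. The survival argument in \S\ref{sec:public} belongs to that line of work. Theorem~\ref{thm:lock} instead needs only $\iota(G)>0$.

The reason is particular to the policy of \cite{PS}. It takes $s$ failures to cancel a majority of margin $s$. So when $q_B=q_R$ is small, the log-odds of choosing $B$ are within a bounded distance of a linear function of the margin, whose slope tends to infinity. They are not exactly linear, and we have no formula for a stationary law. But we can trap the model between two reversible automata of Ising type, and the advantage of $B$ then appears as an external field. The correspondence between such automata and Ising measures is classical \cite{LMS}. The proof of ergodicity adds an induction over time scales to a disagreement argument; multiscale couplings were used for stochastic Ising models in \cite{MOS}.

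\subsection{Organization of this paper}
The comparison with Ising models is set up in \S\ref{sec:compare}. Theorem~\ref{thm:learn} is proved in \S\ref{sec:learn} and Theorem~\ref{thm:lock} in \S\ref{sec:lock}. In \S\ref{sec:ergodic} we prove Theorem~\ref{thm:ergodic} and deduce Theorem~\ref{thm:main}. Theorem~\ref{thm:public} is proved in \S\ref{sec:public}.

\section{Comparison with Ising models}\label{sec:compare}

\subsection{The odds of choosing $B$}
Consider an agent with $k$ neighbours in state $B$ and $\ell$ in state $R$, where $1\le k+\ell\le\Delta$. Its \emph{margin} is $s=k-\ell$. Let $f$ be the probability that it chooses $B$, and let $\omega=f/(1-f)\in[0,\infty]$. Throughout, $A=2^{2\Delta+1}$.

\begin{lemma}\label{lem:odds}
\leavevmode
\begin{enumerate}
\item\label{o1} If $\lambda>0$ and $3Mq_B\le\lambda\le q_R/7$, then $\omega\ge e^{q_R/3}\lambda^{-s}$.
\item\label{o2} Let $q_R\le1/2$ and $\gamma\ge1$, and put $\lambda=q_R^{(\gamma+1)/2}$ and $\eta=(\gamma-1)/(\gamma+1)$. Then
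\[
\omega\le A\lambda^{-s-\eta|s|}\ \text{ if } q_B\ge q_R^\gamma,
\qquad
\omega\ge A^{-1}\lambda^{-s-\eta|s|}\ \text{ if } q_B\le q_R^\gamma.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The numbers $F_B$ and $F_R$ of observed failures with $B$ and with $R$ are independent, with laws Binomial$(k,q_B)$ and Binomial$(\ell,q_R)$. The sum in \eqref{eq:rule} equals $s+F_R-F_B$.

We begin with \eqref{o1}, whose hypothesis implies $q_B\le q_R/21$. Let $s<0$. With probability $q_R^{|s|}$, a specified set of $|s|$ experiments with $R$ all fail. There remain $k$ experiments of each colour, and $B$ is then chosen with probability at least $1/2$, because $q_B\le q_R$. Thus $\omega\ge q_R^{|s|}/2\ge\frac72\lambda^{-s}$, which suffices.

Now let $s\ge0$. For $0<z\le1/2$,
\begin{equation}\label{eq:chernoff}
1-f\le\frac12\Exp\big[z^{s+F_R-F_B}\big]
=\frac12\big(z+q_B(1-z)\big)^s\Big[\Big(1+q_B\frac{1-z}z\Big)\big(1-q_R(1-z)\big)\Big]^\ell.
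\end{equation}
If $s=0$, then $\ell\ge1$, and we take $z=1/2$. The square bracket is $(1+q_B)(1-q_R/2)\le e^{-q_R/4}$, so
\[
\omega\ge2e^{q_R/4}-1\ge1+q_R/2\ge e^{q_R/3}.
\]
If $s\ge1$, we may assume $q_B>0$, since otherwise $f=1$. For $z=q_B/q_R$ the square bracket in \eqref{eq:chernoff} is at most $1$, whence $1-f\le(2q_B/q_R)^s$. Also $1-f\le\Prob[F_B\ge s]\le(\Delta q_B)^s$. Together these give $1-f\le(Mq_B)^s\le\lambda^s/3$. Therefore $\omega\ge2\lambda^{-s}$, and \eqref{o1} follows.

For \eqref{o2}, write $s^\pm=\max\{\pm s,0\}$ and let $0^0=1$. We have
\[
f\le\Prob[F_R\ge s^-]\le2^\Delta q_R^{s^-},
\qquad
1-f\ge\tfrac12\Prob[F_R=0,\ F_B\ge s^+]\ge2^{-\Delta-1}q_B^{s^+}.
\]
Since $q_R^{s^--\gamma s^+}=\lambda^{-s-\eta|s|}$, the first inequality follows. If $q_B\le q_R^\gamma$, then $q_B\le1/2$, and exchanging the colours gives $1-f\le2^\Delta q_B^{s^+}$ and $f\ge2^{-\Delta-1}q_R^{s^-}$. This proves the second.
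\end{proof}

\subsection{The comparison chains}
With private experiments, the updates of different agents are conditionally independent. We may therefore construct the model from i.i.d.\ uniform variables $U_t(v)$ on $[0,1]$, $(v,t)\in V\times\mathbb{Z}$, by setting $C_{t+1}(v)=B$ exactly when $U_t(v)\le f$.

Fix $h\ge0$, $\lambda\in(0,1)$ and a finite $\Lambda\subset V$. The \emph{$(h,\lambda)$-chain in $\Lambda$} is the process $\xi_t$ that equals $R$ outside $\Lambda$ and satisfies, for $v\in\Lambda$,
\begin{equation}\label{eq:chain}
\xi_{t+1}(v)=B\iff U_t(v)\le\frac{e^h\lambda^{-s}}{1+e^h\lambda^{-s}},
\end{equation}
where $s$ is the margin of $v$ in $\xi_t$. The threshold in \eqref{eq:chain} increases with $s$ and is at least $\lambda^\Delta/2$. So in each step the chain jumps to the state that is $B$ on all of $\Lambda$ with probability at least $(\lambda^\Delta/2)^{|\Lambda|}$. It thus has a unique stationary law, and its total variation distance from that law at time $t$ is at most
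\begin{equation}\label{eq:doeblin}
\big(1-(\lambda^\Delta/2)^{|\Lambda|}\big)^t.
\end{equation}

Let $\wt G$ be the graph on $\wt V=V\times\{0,1\}$ in which $(u,0)$ and $(v,1)$ are adjacent exactly when $u\in N(v)$, and which has no other edges. Write $\wt K=K\times\{0,1\}$. Take a finite $Q\subset\wt V$ and a colouring $\tau$ of its complement. The Ising measure $\mu_Q^\tau$ gives each colouring of $Q$ a weight with a factor $e^h$ for every $B$-site of $Q$ and a factor $\lambda$ for every edge that meets $Q$ and has ends of different colours.

Let $\mu_\Lambda$ be this measure for $Q=\wt\Lambda$ and $\tau\equiv R$. In terms of the set $W$ of $B$-sites,
\[
\mu_\Lambda(W)\propto e^{h|W|}\lambda^{|\partial W|},\qquad W\subset\wt\Lambda.
\]
Given one layer, the sites of the other are independent, with odds $e^h\lambda^{-s}$ of being $B$. The two layers have the same marginal law. That marginal is therefore the stationary law of the $(h,\lambda)$-chain in $\Lambda$.

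We use standard properties of the ferromagnetic Ising model; see \cite{GHM}. The measures $\mu_\Lambda$ are positively associated. As $\Lambda\uparrow V$ they increase stochastically to a limit $\mu$, which is invariant under the automorphisms of $G$ and under the exchange of layers. Under $\mu$, the conditional law in a finite $Q$, given the colouring $\tau$ outside $Q$, is $\mu_Q^\tau$.

\begin{lemma}\label{lem:compare}
\leavevmode
\begin{enumerate}
\item\label{c1} Suppose that $\omega\ge e^h\lambda^{-s}$ for all neighbourhood configurations that occur on $G$. Then $C_t\ge\xi_t$ implies $C_{t+1}\ge\xi_{t+1}$. Consequently $\rho(v)\le\mu_\Lambda[(v,0)\text{ is }R]$ for every finite $\Lambda$.
\item\label{c2} Suppose that $\omega\le e^h\lambda^{-s}$ for all such configurations. Then $1-\rho(v)\le\sup_\Lambda\mu_\Lambda[(v,0)\text{ is }B]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion of \eqref{c1} holds because the threshold in \eqref{eq:chain} increases with $s$. For the second, start both processes from the all-$R$ state and let $t\to\infty$.

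For \eqref{c2}, use the same initial states and take $\Lambda=N_t(v)$. By induction, $C_j\le\xi_j$ on $N_{t-j}(v)$ for $0\le j\le t$. By monotonicity, the law of $\xi_t$ lies below the stationary law. Hence $\Prob[C_t(v)=B]\le\mu_\Lambda[(v,0)\text{ is }B]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:learn}}\label{sec:learn}
An \emph{$R$-cluster} is a connected component of the set of $R$-sites of $\wt G$. We first show that finite $R$-clusters are rare. We then show that clusters attached to the outside of a finite set occupy a volume at most proportional to its boundary. On the networks in part \eqref{l1}, this leaves no room for infinite clusters.

Fix $\lambda>0$ with $3Mq_B\le\lambda\le q_R/7$, and put $h=q_R/3$. Lemma~\ref{lem:compare}\eqref{c1} applies, by Lemma~\ref{lem:odds}\eqref{o1}. From $1-e^{-x}\ge x-x^2/2$ we also get
\begin{equation}\label{eq:small}
\lambda\le\tfrac{11}{72}q_R\le1-e^{-h/2}.
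\end{equation}

\begin{lemma}\label{lem:finite}
Under $\mu$, a given site $x$ lies in a finite $R$-cluster with probability at most $\lambda/h$. Under $\mu_\Lambda$, with $\Lambda\ne V$, it lies in an $R$-cluster contained in $\wt\Lambda$ with probability at most $\lambda/h$.
\end{lemma}

\begin{proof}
Let $D\ni x$ be a possible value of the cluster. Comparing the weights of the two constant colourings of $D$, we see that $D$ is an $R$-cluster with probability at most $e^{-h|D|}\lambda^{|\partial D|}$. Each component of $\wt G$ projects onto all of $V$, so $|\partial D|\ge1$.

In bond percolation on $\wt G$ with parameter $e^{-h}$, the cluster of $x$ equals $D$ whenever a fixed spanning tree of $D$ is open and $\partial D$ is closed. Hence
\[
\sum_De^{-h(|D|-1)}(1-e^{-h})^{|\partial D|}\le1.
\]
Since $\lambda\le1-e^{-h}$, it follows that
\[
\sum_De^{-h|D|}\lambda^{|\partial D|}\le\frac{e^{-h}\lambda}{1-e^{-h}}\le\frac\lambda h.\qedhere
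\]
\end{proof}

\begin{lemma}\label{lem:boundary}
Let $Q\subset\wt V$ be finite, let $\tau$ be a colouring of its complement, and let $S$ be a set of $R$-sites of $\tau$. Let $I$ be the union of the $R$-clusters that meet $S$, and let $Y$ be the number of edges between $Q$ and $I\setminus Q$. Under $\mu_Q^\tau$,
\[
\Exp|I\cap Q|\le\frac{2\log(1/\lambda)}h\Exp Y.
\]
\end{lemma}

\begin{proof}
Let $D$ be a possible value of $I\cap Q$. It determines $I$, which is the union of the components of $D\cup\{\tau=R\}$ that meet $S$. So it also determines $Y$, and the set $H$ of sites of $Q\setminus D$ adjacent to $I$. The event $\{I\cap Q=D\}$ says precisely that $D$ is coloured $R$ and $H$ is coloured $B$.

On this event, let $n$ edges of $\partial D$ lead to $R$-sites and $b$ edges lead to $B$-sites. The former are exactly the edges between $D$ and $I\setminus Q$. Recolouring $D$ with $B$ is injective on the event and multiplies the weight by $e^{h|D|}\lambda^{n-b}$. Thus
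\[
\mu_Q^\tau[I\cap Q=D]\le e^{-h|D|}\lambda^{b-n}.
\]
Every site of $H$ is an end of one of the $b$ edges, or of one of the $Y-n$ edges between $I\setminus Q$ and $Q\setminus D$. Hence $|H|\le b+Y-n$. With $p=e^{-h/2}$, inequality \eqref{eq:small} gives
\[
e^{h|D|/2}\lambda^Y\,\mu_Q^\tau[I\cap Q=D]\le p^{|D|}\lambda^{b+Y-n}\le p^{|D|}(1-p)^{|H|}.
\]
The right side is the probability of $\{I\cap Q=D\}$ when the sites of $Q$ are independently coloured $R$ with probability $p$. Summing over $D$ yields $\Exp[e^{h|I\cap Q|/2}\lambda^Y]\le1$. Jensen's inequality completes the proof.
\end{proof}

\subsection{Proof of \eqref{l2} of Theorem~\ref{thm:learn}}
Apply Lemma~\ref{lem:boundary} with $Q=\wt\Lambda$, $\tau\equiv R$ and $S=\wt V\setminus Q$, so that $Y=2|\partial\Lambda|$. An $R$-site of $Q$ lies either in $I$ or in a cluster contained in $Q$. By Lemma~\ref{lem:finite} and the symmetry between the layers, the expected number of $R$-sites in $\Lambda\times\{0\}$ is at most
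\[
\frac1h\Big(\lambda|\Lambda|+2|\partial\Lambda|\log\frac1\lambda\Big).
\]
Start the $(h,\lambda)$-chain in $\Lambda$ from the all-$R$ state. It stays below $C_t$ by Lemma~\ref{lem:compare}\eqref{c1}, and \eqref{eq:doeblin} gives the stated inequality.

\subsection{Proof of \eqref{l1} of Theorem~\ref{thm:learn}}
We may assume $3Mq_B<q_R/7$, since otherwise the bound is at least $1$. Take $\lambda$ and $h$ as above. Let $\theta(v)$ be the $\mu$-probability that $(v,0)$, or equivalently $(v,1)$, lies in an infinite $R$-cluster.

Fix a finite $\Lambda$ and condition on the colouring $\tau$ outside $Q=\wt\Lambda$. Let $S$ be the union of the infinite components of $\{\tau=R\}$. Removing $Q$ from an infinite cluster leaves an infinite component, so $I$ is the union of all infinite $R$-clusters. Averaging Lemma~\ref{lem:boundary} over $\tau$, we obtain
\begin{equation}\label{eq:iso}
\sum_{v\in\Lambda}\theta(v)\le\frac{2\log(1/\lambda)}h\sum_{v\in\Lambda}\ \sum_{u\in N(v)\setminus\Lambda}\theta(u).
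\end{equation}
We claim that $\theta\equiv0$.

Suppose first that $G$ has subexponential growth. Let $\Theta_r$ be the sum of $\theta$ over $N_r(v)$, and put $c=2\Delta\log(1/\lambda)/h$. By \eqref{eq:iso}, $\Theta_r\le c(\Theta_{r+1}-\Theta_r)$. Therefore $|N_r(v)|\ge\Theta_r\ge(1+1/c)^r\theta(v)$ for all $r$, which forces $\theta(v)=0$.

Suppose next that $G$ is amenable and quasi-transitive. The conditional probability that a site is $R$, given all other sites, is bounded away from $0$. So $\theta(v)>0$ implies $\theta(u)>0$ for all $u\in N(v)$. Since $\theta$ takes finitely many values, it either vanishes identically or has a positive minimum. In the latter case \eqref{eq:iso} would give $\iota(G)>0$. This proves the claim.

Lemmas~\ref{lem:compare}\eqref{c1} and~\ref{lem:finite} now give $\rho(v)\le\mu[(v,0)\text{ is }R]\le3\lambda/q_R$. Letting $\lambda\downarrow3Mq_B$ yields $\rho(v)\le9Mq_B/q_R$, which completes the proof.

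\section{Proof of Theorem~\ref{thm:lock}}\label{sec:lock}
We use the notation $\En(W)=|\partial W|-\varepsilon|W|$ in $\wt G$ as well as in $G$. Both parts of the theorem rely on the fact that passing to two layers does not produce better minimizers.

\begin{lemma}\label{lem:cover}
Let $\Lambda\subset V$ be finite. If $K$ minimizes $\En$ among the subsets of $\Lambda$, then $\wt K$ minimizes $\En$ among the subsets of $\wt\Lambda$.
\end{lemma}

\begin{proof}
Let $W\subset\wt\Lambda$ have layers $W_0,W_1\subset\Lambda$, with indicators $x$ and $y$. An edge $uv$ of $G$ with $u\ne v$ contributes $|x_u-y_v|+|y_u-x_v|$ to $|\partial W|$. Matching two pairs of real numbers in increasing order minimizes the total distance, so this contribution is at least
\[
|(x_u\wedge y_u)-(x_v\wedge y_v)|+|(x_u\vee y_u)-(x_v\vee y_v)|.
\]
Loops contribute a non-negative amount to $|\partial W|$ and nothing to boundaries in $G$. Hence
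\[
\En(W)\ge\En(W_0\cap W_1)+\En(W_0\cup W_1)\ge2\En(K)=\En(\wt K).\qedhere
\]
\end{proof}

For the rest of this section, $q_R\le1/2$ and $\lambda=q_R^{(\gamma+1)/2}$.

\subsection{Proof of \eqref{k1} of Theorem~\ref{thm:lock}}
Choose $\varepsilon$ with $\eta\Delta<\varepsilon<\iota(v)$, and put $e^h=A\lambda^{-\eta\Delta}$. Since $|s|\le\Delta$, Lemma~\ref{lem:odds}\eqref{o2} gives $\omega\le e^h\lambda^{-s}$.

Let $\Lambda\ni v$ be finite, and let $K$ minimize $\En$ among its subsets. Then $K$ is $\varepsilon$-close-knit, so $v\notin K$. By positive association, conditioning $\mu_\Lambda$ on $\wt K\subset W$ can only increase the probability that $(v,0)\in W$. We work under this conditioning.

Suppose that $D$ is the component of $(v,0)$ in $W\setminus\wt K$. Removing $D$ from $W$ reduces $|\partial W|$ by
\[
|\partial(\wt K\cup D)|-|\partial\wt K|\ge\varepsilon|D|,
\]
where the inequality comes from Lemma~\ref{lem:cover}. A given $D$ therefore occurs with probability at most $(e^h\lambda^\varepsilon)^{|D|}$. In a graph with degrees at most $\Delta$, a given vertex lies in at most $(e\Delta)^n$ connected sets of size $n$. By Lemma~\ref{lem:compare}\eqref{c2},
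\begin{equation}\label{eq:peierls}
1-\rho(v)\le\sum_{n\ge1}\big(e\Delta A\lambda^{\varepsilon-\eta\Delta}\big)^n.
\end{equation}
This tends to $0$ with $q_R$. If $\eta\Delta<\iota(G)$, the same $\varepsilon$ serves for every $v$.

If $q_R^\gamma\le q_B\le q_R$, then also $q_R\ge q_B^\gamma$, so \eqref{eq:peierls} applies with the colours exchanged. For small $q_R$, the agent $v$ is thus $R$ with probability above $1/2$ under the limit from the all-$R$ state, and $B$ with probability above $1/2$ under the limit from the all-$B$ state. These two stationary laws are distinct.

\subsection{Proof of \eqref{k2} of Theorem~\ref{thm:lock}}\label{sec:block}
Choose $\varepsilon<\eta$ and an $\varepsilon$-close-knit set $K\ni v$. Put $e^h=A^{-1}\lambda^{-\eta}$, and take $q_R$ so small that $A\lambda^{\eta-\varepsilon}\le1$. In particular, $h\ge0$. All margins are odd, so $|s|\ge1$, and Lemma~\ref{lem:odds}\eqref{o2} gives $\omega\ge e^h\lambda^{-s}$.

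For $W\subset\wt K$, Lemma~\ref{lem:cover} yields
\[
\frac{\mu_K(W)}{\mu_K(\wt K)}=\lambda^{\En(W)-\En(\wt K)}\big(A\lambda^{\eta-\varepsilon}\big)^{|\wt K\setminus W|}\le\big(A\lambda^{\eta-\varepsilon}\big)^{|\wt K\setminus W|}.
\]
Summing over $W\ne\wt K$ and using Lemma~\ref{lem:compare}\eqref{c1}, we find
\begin{equation}\label{eq:block}
\rho(v)\le\mu_K[(v,0)\text{ is }R]\le4^{|K|}A\lambda^{\eta-\varepsilon},
\end{equation}
which tends to $0$ with $q_R$. The last assertion of the theorem follows from the two parts.

\section{Proofs of Theorems~\ref{thm:ergodic} and~\ref{thm:main}}\label{sec:ergodic}
Inequality \eqref{eq:block} says that $R$ is rare. This does not yet give ergodicity, because a group of $R$-agents can persist for a long time and pass information to other such groups through short-lived fluctuations. We proceed in three steps.
\begin{enumerate}
\item We cover the $R$-sites by a sparse set of \emph{open} sites, with finite range of dependence in space.
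\item We show that, over any time span polynomial in $1/q_R$, an open path is unlikely to travel more than a bounded distance.
\item Over a long enough such span each close-knit set forgets its past, and we conclude by a percolation argument.
\end{enumerate}
Constants in this proof depend only on $\Delta,L,\varepsilon,\gamma$, unless we say otherwise, and $q_R$ is taken small in terms of them.

\subsection{Open sites}
Take $\lambda$ and $h$ as in \S\ref{sec:block}. Put $m=(\Delta+1)^L$, so that $|K_v|\le m$, and set
\[
\delta=4^mA\lambda^{\eta-\varepsilon}<1,\qquad\kappa=(\lambda^\Delta/2)^m.
\]
Both are constant multiples of positive powers of $q_R$.

Call $t\in\mathbb{Z}$ a \emph{reset} of $v$ if $U_{t-1}(u)\le\lambda^\Delta/2$ for all $u\in K_v$. For fixed $v$, these events are independent and have probability at least $\kappa$. At a reset, the $(h,\lambda)$-chain in $K_v$ is $B$ on all of $K_v$, whatever its past. Running the chain from the most recent reset defines a stationary version $(\xi_t^v)_{t\in\mathbb{Z}}$ of it.

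Call $(v,t)$ \emph{open} if $\xi^v_t(v)=R$. The open sites have three properties.
\begin{enumerate}[label=(O\arabic*)]
\item\label{O1} Each site is open with probability at most $\delta$.
\item\label{O2} For vertices $v$ at pairwise distances greater than $2L$, the sets $\{t:(v,t)\text{ is open}\}$ are independent.
\item\label{O3} Whatever the initial state, if $v$ has a reset in $(0,t]$ and $C_t(v)=R$, then $(v,t)$ is open.
\end{enumerate}
The first is \eqref{eq:block}. The second holds because the sets $K_v$ are then disjoint. For the third, note that $C$ is also $B$ on all of $K_v$ at the reset, and apply Lemma~\ref{lem:compare}\eqref{c1} from that time on.

\subsection{Open paths do not travel far}
An \emph{open path} is a sequence $(v_t,t)$ of open sites, indexed by an interval of integers, with $v_{t+1}\in N(v_t)$. For a time interval $J$, let $\mathcal{A}(v,r,J)$ be the event that some open path in $N_r(v)\times J$ has one end at $v$ and the other at distance $r$ from $v$. Either end may come first in time. By passing to a subpath, we see that $\mathcal{A}(v,r,J)$ occurs whenever an open path with times in $J$ visits both $v$ and a vertex at distance at least $r$ from $v$.

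\begin{lemma}\label{lem:scales}
Let $b=\lceil\delta^{-1/2}\rceil$. For all integers $j\ge0$ and $n\ge1$ there are $r\ge1$ and $c$, depending only on $j,n,L,\Delta$, such that
\[
\Prob\big[\mathcal{A}(v,r,[t,t+b^j])\big]\le c\,\delta^n\qquad\text{for all } v\in V,\ t\in\mathbb{Z}.
\]
\end{lemma}

\begin{proof}
We use induction on $j$, for all $n$ at once. For $j=0$, the event is empty if $r=2$.

Let $r_0,c_0$ be the constants for the pair $(j,n+1)$, and set
\[
w=2r_0+2L,\qquad r=2nw,\qquad g=(\Delta+1)^r.
\]
Divide $J=[t,t+b^{j+1}]$ into $b$ consecutive closed intervals of length $b^j$, called \emph{pieces}. Call their $b+1$ endpoints \emph{checkpoints}. Outside an event of probability at most $bgc_0\delta^{n+1}$, none of the events $\mathcal{A}(u,r_0,J')$ occurs, for $u\in N_r(v)$ and $J'$ a piece. Suppose that this is the case, and that some path realizes $\mathcal{A}(v,r,J)$.

For each $1\le i\le2n$, the path visits a vertex $u_i$ at distance exactly $iw$ from $v$. Choose a piece containing the time of that visit. The path does not lie within a single piece, because $r\ge r_0$. So one of the endpoints of the chosen piece belongs to the time span of the path. At that checkpoint the path is at a vertex $u_i'\in N_r(v)$ whose distance from $u_i$ is less than $r_0$.

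The vertices $u_1',\dots,u_{2n}'$ are at pairwise distances greater than $2L$, and each is open at some checkpoint. By \ref{O1}, \ref{O2} and a union bound,
\[
\Prob[\mathcal{A}(v,r,J)]\le bgc_0\delta^{n+1}+\big(g(b+1)\delta\big)^{2n}.
\]
Since $b+1\le3\delta^{-1/2}$, this is at most $(3gc_0+(3g)^{2n})\delta^n$.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm:ergodic}}
Fix a constant $j$ so large that $T=b^j$ satisfies $\kappa T\to\infty$ as $q_R\to0$. Then $T\le q_R^{-a}$ for a constant $a$. Let $r$ and $c$ be given by Lemma~\ref{lem:scales} for $(j,1)$. Call a \emph{cell} $(v,n)\in V\times\{1,2,\dots\}$ \emph{bad} if at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item\label{b1} some $u\in N_r(v)$ has no reset in $((n-1)T,nT]$;
\item\label{b2} $(v,nT)$ is open;
\item\label{b3} $\mathcal{A}(v,r,[nT,(n+1)T])$ occurs.
\end{enumerate}
A cell is bad with probability at most $\beta=(\Delta+1)^re^{-\kappa T}+(1+c)\delta$, and $\beta\to0$ as $q_R\to0$.

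Whether $(v,n)$ is bad is determined by the variables $U_t(u)$ with $u\in N_{r+L}(v)$ and $(n-1)T\le t<(n+1)T$. Indeed, these variables decide \ref{b1}, and if \ref{b1} fails they also decide \ref{b2} and \ref{b3}. Declare two cells adjacent if their vertices are within distance $2r$ and their levels $n$ differ by at most $1$. There is a constant $d$ such that each cell, counting itself, is adjacent to at most $d$ cells and shares variables with at most $d$ cells.

Run two copies $C$ and $C'$ of the model with the same variables $U$, from any two initial states. Suppose that $C_t(v)\ne C_t'(v)$, where $n_*=\lfloor t/T\rfloor\ge1$. A disagreement requires a disagreement at a neighbour one step earlier. So there is a walk $v_0,\dots,v_t=v$ with $C_i(v_i)\ne C_i'(v_i)$ for all $i$. One of the two copies is $R$ at each $(v_i,i)$. By \ref{O3}, the cell $(v_{nT},n)$ therefore satisfies \ref{b1} or \ref{b2}, for each $1\le n\le n_*$.

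Consider the vertices visited by the walk during $[nT,\min\{(n+1)T,t\}]$. If this set has diameter less than $2r$, then the first and last of them are within distance $2r$. Otherwise every visited vertex $u$ is at distance at least $r$ from another visited vertex. Then $(u,n)$ satisfies \ref{b1} or \ref{b3}, again by \ref{O3}. In both cases $(v_{nT},n)$ is joined through bad cells to a bad cell of level $n$ whose vertex is within distance $2r$ of the last vertex visited.

It follows that there is a self-avoiding path of $n_*$ bad cells which starts at a cell equal or adjacent to $(v,n_*)$. There are at most $d^{n_*}$ candidates for this path. Each contains at least $n_*/d$ cells that depend on pairwise disjoint sets of variables. Hence, for small $q_R$,
\[
\Prob[C_t(v)\ne C_t'(v)]\le\big(d\beta^{1/d}\big)^{n_*}\le2^{-n_*}\le2\cdot2^{-tq_R^a}.
\]
The final bound is trivial for $t<T$. Start $C'$ from a stationary law, independently of $U$, and sum over $v\in\Lambda$. This proves Theorem~\ref{thm:ergodic}.

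\subsection{Proof of Theorem~\ref{thm:main}}
Theorem~\ref{thm:learn} shows that \eqref{m1} implies \eqref{m2}, and \eqref{m2} clearly implies \eqref{m3}. If $G$ is nonamenable, choose $\gamma>1$ with $(\gamma-1)/(\gamma+1)<\iota(G)/\Delta$. Theorem~\ref{thm:lock}\eqref{k1} then shows that both \eqref{m3} and \eqref{m4} fail.

It remains to deduce \eqref{m4} from \eqref{m1} when all degrees are odd. Choose $r$ such that every ball of radius $r$ meets every orbit. If a finite set $K$ misses an orbit, then each of its vertices is within distance $r$ of the inner end of an edge of $\partial K$. In that case $|K|\le(\Delta+1)^r|\partial K|$.

Given $\gamma>1$, take $\varepsilon>0$ smaller than both $(\gamma-1)/(\gamma+1)$ and $(\Delta+1)^{-r}$. By amenability, some finite set has $\En<0$. Let $K$ minimize $\En$ among its subsets. Then $K$ is $\varepsilon$-close-knit and $|\partial K|<\varepsilon|K|$, so $K$ meets every orbit. Its images under automorphisms therefore cover $V$, and Theorem~\ref{thm:ergodic} applies.

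\section{Proof of Theorem~\ref{thm:public}}\label{sec:public}

\subsection{Proof of \eqref{p1} of Theorem~\ref{thm:public}}
We compare the public model with the private model whose parameters are
\[
q_B'=q_B^{1/\Delta},\qquad q_R'=q_R/\Delta.
\]
Consider the vector $(Z_t(u,v))_{v\in N(u)}$ produced by one agent $u$.

Suppose that $u$ is $B$ in both models. The public vector is identically $1$, except with probability $q_B$, when it is identically $0$. The private vector is identically $0$ with probability at least $(q_B')^\Delta=q_B$. So they can be coupled with the public vector the larger.

Suppose that $u$ is $R$ in both models. The public vector is identically $0$ with probability $q_R$. The private vector is identically $-1$, except with probability at most $\Delta q_R'=q_R$. So the same conclusion holds. It holds trivially if $u$ is $B$ in the public model and $R$ in the private one.

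Use these couplings independently for different agents and epochs, with the same tie-breaking coins. From a common initial state, the public model then stays above the private one. Theorem~\ref{thm:learn}\eqref{l1} gives
\[
\rho(v)\le21\Delta q_B'/q_R'=21\Delta^2q_B^{1/\Delta}/q_R.
\]

\subsection{Proof of \eqref{p2} of Theorem~\ref{thm:public}}
If $\Gamma$ is amenable, then so are its Cayley graphs, by F\o lner's criterion. Theorem~\ref{thm:learn}\eqref{l1} and part \eqref{p1} give $\rho\equiv0$.

Let $\Gamma$ be nonamenable. Thom \cite[Theorem~1]{Thom} proved that such a group has finite symmetric generating sets for which the simple random walk operator on $\ell^2(\Gamma)$ has arbitrarily small norm. Choose one for which the norm is at most $1/4$, and let $\Delta$ be its size. If $X,X'$ are finite and every vertex of $X$ has at least $\Delta/2$ neighbours in $X'$, then $\frac\Delta2|X|\le\frac\Delta4\sqrt{|X||X'|}$. In particular,
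\begin{equation}\label{eq:expand}
|X'|\ge2|X|.
\end{equation}

Sample in advance the outcomes of the experiments that $u$ would perform in epoch $i$ if it used $R$. Call $(u,i)$ \emph{faulty} if at least one of them fails. For either kind of experiment, sites are faulty independently, each with probability at most $\Delta q_R$. If $C_{i+1}(v)=B$, then at least half of the neighbours of $v$ are $B$ or faulty at time $i$. Otherwise the successes with $R$ would form a strict majority.

Start from the all-$R$ state and suppose that $C_t(v)=B$. Put $X_t=\{v\}$. For $i=t-1,\dots,0$, consider the vertices adjacent to $X_{i+1}$. Let $F_i$ consist of those that are faulty at time $i$, and let $X_i$ consist of the non-faulty ones that are $B$ at time $i$. Then $X_0=\emptyset$, and \eqref{eq:expand} gives $|X_i|+|F_i|\ge2|X_{i+1}|$. Summing over $i$ yields
\[
\sum_{i<t}|F_i|\ge\sum_{i\le t}|X_i|.
\]

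The sets $X_i\times\{i\}$ and $F_i\times\{i\}$ together form a connected set containing $(v,t)$, in the graph that joins $(u,i)$ to $(u',i\pm1)$ for $u'\in N(u)$. This graph has degree $2\Delta$, and at least half of the sites of our set are faulty. Therefore
\[
\Prob[C_t(v)=B]\le\sum_{n\ge1}(2e\Delta)^n\,2^n(\Delta q_R)^{n/2}.
\]
For small $q_R$ this is less than $1/2$, uniformly in $t$. Hence $\rho(v)>0$, which completes the proof.

\end{document}
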